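# The Logic of Dormant Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets of variables in a causal diagram are d\*-separable if the diagram guarantees that some identifiable intervention, followed by conditioning, makes them independent. Shpitser and Pearl showed how to decide this, and noticed that a variable can be d\*-separable from each of two others but not from the pair. We ask which laws d\*-separability does obey. The answer is symmetry, decomposition, and the rule that three pairwise separable sets are mutually separable. Every finite relation with these properties occurs in a causal diagram. More generally, we give a complete joint axiomatization of separability by conditioning, by testable constraints, by identifiable interventions, and by arbitrary experiments. Each is distinguished by a single rule. The axioms give a polynomial time algorithm that derives dormant independencies from others when the graph is unknown. We also show that d\*-separability, unlike d-separability, has no path criterion of polynomial size.

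## Introduction

A causal diagram with hidden variables constrains the observed distribution in ways that d-separation does not reveal [Verma & Pearl, 1990], [Tian & Pearl, 2002]. Shpitser and Pearl [2008] traced many of these constraints to *dormant independencies*, which appear after an intervention, and introduced d\*-separation to find the identifiable ones. The subject has since grown into the nested Markov model [Richardson et al., 2023], which accounts for all equality constraints on discrete variables [Evans, 2018]. Separability of two single variables in a given graph is now well understood [Shpitser, Richardson, & Robins, 2009], [Shpitser, Evans, & Richardson, 2018], [Evans, 2021].

All these results begin with a graph. Ordinary independence can also be studied through rules that derive one statement from others. Marginal independence has a finite complete set of rules [Geiger, Paz, & Pearl, 1991], while conditional independence has none [Studený, 1992]. For d\*-separability, the only result of this kind we know is negative: separability from $Y$ and from $L$ does not give separability from $Y\cup L$ [Shpitser & Pearl, 2008]. Which patterns of d\*-separability are possible?

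We make three contributions. First, we characterize these patterns by three axioms, as part of a joint characterization of four kinds of separability. Second, we solve the inference problem for d\*-separability in polynomial time, and study how large a diagram must be to represent a list of statements exactly. Third, we show that d\*-separation can evaluate any monotone circuit. A known circuit lower bound then rules out small path criteria, with no complexity assumption.

The next section gives examples, and the one after it fixes notation. We then put the four notions in a common graphical form and axiomatize them. The last two technical sections treat inference and path criteria. Longer proofs are outlined in the text and given in full in the Appendix.

## How Separations Combine

```
(a)  x → c ← y,   c → l
(b)  x ↔ c1 ↔ y ↔ c2 ↔ l,   c1 → l,   c2 → x
(c)  x ↔ c ↔ y ↔ l,   c → l
```
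*Figure 1: Three diagrams in which separations combine differently.*

In Fig. 1 (a), $x$ and $y$ are marginally independent, and $\{x,y\}$ is independent of $l$ given $c$. No conditioning set separates $x$ from $\{y,l\}$, since one statement needs $c$ and the other forbids it. Intervening on $c$ removes the conflict.

In Fig. 1 (b), any two of $x,y,l$ can be separated by conditioning, but none can be so separated from the other two. Intervening on $c_1,c_2$ is identifiable and makes all three independent. However, the diagram allows $x,y,l$ to be dependent while $c_1,c_2$ are independent noise, and then no reweighting by $c_1,c_2$ removes the dependence. Identifiable separation is therefore weaker than testable separation.

In Fig. 1 (c), $x$ is separable from $y$ and from $l$, but no identifiable intervention separates it from both. Here $y$ and $l$ are inseparable from each other. We will see that this is true of every such example.

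## Preliminaries

A causal diagram $G$ has a finite set $V$ of observed nodes, directed edges forming no cycle, and bidirected arcs. In a model for $G$, each node is a function of its parents, a private noise variable, and one hidden variable for each of its arcs. The unobserved variables are independent, and functions may ignore arguments. Observed variables have finitely many values and a positive joint distribution $P$.

Capital letters denote sets of nodes, and $AB$ denotes the union of disjoint sets. We write $G_S$ for the subgraph induced on $S$, $Pa(S)$ for the parents of $S$, and $An(S)\supseteq S$ for its ancestors. The *C-components of $S$* are the components of $G_S$ under bidirected arcs. Variables fixed by $do(W)$ are constants, so d-separation after this intervention is read in $G_{V\setminus W}$.

A *collider path* is a path, possibly a single edge, whose inner nodes are all colliders. For disjoint $X,Y\subseteq S$, the definition gives:

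**(C)** $G_S$ has a collider path between $X$ and $Y$ if and only if $D\cup Pa(D)$ meets both $X$ and $Y$ for some C-component $D$ of $S$.

**Definition 1 (rooted and closed sets)** *A nonempty set $D$ is rooted in $U$ if it has one C-component and each of its nodes is an ancestor of $D\cap U$ in $G_D$. If $D$ has one C-component, $T_D$ is the largest superset of $D$ rooted in $D$. A set $S$ is closed if $T_D=D$ for every C-component $D$ of $S$.*

The set $T_D$ is the maximum ancestral confounded set of [Shpitser & Pearl, 2008]. It exists because of a second immediate property:

**(R)** The C-components of a union of sets rooted in $U$ are rooted in $U$.

We use three published results.

**Fact 1** [Shpitser & Pearl, 2008, Theorem 10 and its proof]. *Some set d-separates $X$ from $Y$ if and only if $G_{An(XY)}$ has no collider path between them. In that case $An(XY)\setminus XY$ does.*

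**Fact 2** [Shpitser & Pearl, 2006a; 2006b], [Huang & Valtorta, 2006]. *$P(A\mid do(W))$ is identifiable if and only if the set of ancestors of $A$ in $G_{V\setminus W}$ is closed in $G$. If $P(A\mid Z,do(W))$ is identifiable, then so is $P(A,Z\setminus Z'\mid do(WZ'))$ for some $Z'\subseteq Z$.*

**Fact 3** [Tian & Pearl, 2002]. *The function $Q[S]=P(S\mid do(V\setminus S))$ depends only on $S\cup Pa(S)$. If $A\subseteq S$ contains its ancestors in $G_S$, then $Q[A]=\sum_{S\setminus A}Q[S]$. If $D$ is a C-component of $S$, then $Q[D]=\prod_{v\in D}Q[S_{\le v}]/Q[S_{<v}]$, where the subscripts denote initial segments of $S$ in a topological order.*

**Definition 2 (separability)** *Let $X,Y$ be disjoint. The sets $Z,W$ below are disjoint from each other and from $XY$.*

- *$X\perp_d Y$ if some $Z$ d-separates $X$ from $Y$ in $G$.*
- *$X\perp_t Y$ if $X$ and $Y$ are independent in every model for $G$ with $P(V)=P(X,Y)\prod_{v\notin XY}P(v)$.*
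- *$X\perp_* Y$ if, for some $W$ and $Z$, the set $Z$ d-separates $X$ from $Y$ in $G_{V\setminus W}$ and $P(X,Y\mid Z,do(W))$ is identifiable.*
- *$X\perp_e Y$ if the previous condition holds without the identifiability requirement.*

The third relation is d\*-separability, and the fourth allows arbitrary experiments. We call the second *testable* separability. When all other variables are independent noise, conditioning on them, summing them out, or dividing by their conditional distributions leaves $P(X,Y)$ unchanged. So $X\perp_t Y$ must hold if these operations are to yield an independence of $X$ and $Y$. Conversely, when it holds, the diagram excludes some dependencies between $X$ and $Y$. For single nodes this is essentially the notion studied by Evans [2021].

## Separation and Envelopes

Each relation is decided by looking for a collider path inside a suitable superset of $XY$.

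**Definition 3 (envelopes)** *Let $E_d(U)=An(U)$ and $E_e(U)=U$. Let $E_t(U)$ be the union of all sets rooted in $U$. Let $E_*(U)$ be the limit of the increasing sequence with $S_0=U$ and $S_{k+1}=\bigcup_D T_D$, where $D$ ranges over the C-components of $S_k$.*

**Lemma 1** *$E_*(U)$ is the least closed superset of $U$. The C-components of every $S_k$ and of $E_t(U)$ are rooted in $U$. All four envelopes are monotone in $U$, and $E_e(U)\subseteq E_*(U)\subseteq E_t(U)\subseteq E_d(U)$.*

*Proof:* If $D$ is a C-component of the limit, then $T_D$ lies in the limit and has one C-component, so $T_D=D$. Suppose a closed set $S$ contains $S_k$. A C-component $D$ of $S_k$ lies in a C-component $C$ of $S$. Since $C\cup T_D$ is rooted in $C$, we have $T_D\subseteq C$. Hence $S$ contains $S_{k+1}$. If $D$ is rooted in $U$, so is $T_D$, and the second claim follows from (R). The rest follows from these two claims and the definitions. □

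**Theorem 1** *For each $\alpha\in\{d,t,*,e\}$, we have $X\perp_\alpha Y$ if and only if $G_{E_\alpha(XY)}$ has no collider path between $X$ and $Y$. This can be checked in polynomial time. If $X\perp_*Y$, a witness is $W=V\setminus E_*(XY)$ and $Z=E_*(XY)\setminus XY$.*

*Proof outline:* Facts 1 and 2 settle $d$, $*$ and $e$. For $t$, Fact 3 factorizes $P(X,Y)$ when there is no path, and a parity model creates dependence when there is one. □

This theorem mostly reorganizes known results. The case $*$ is a form of Theorem 11 of [Shpitser & Pearl, 2008]. The case $t$ extends the criterion of [Evans, 2021] to sets, using his parity construction. With the ordering $d<t<*<e$, it shows that $X\perp_\alpha Y$ implies $X\perp_\beta Y$ whenever $\alpha\le\beta$.

## Axioms for Separability

**Definition 4 (pattern)** *A pattern on a finite set $O$ is a symmetric relation $\perp$ between disjoint subsets of $O$ that holds whenever one side is empty and satisfies decomposition: $A\perp BC$ implies $A\perp B$. It is an $\alpha$-pattern if it also satisfies the rule in row $\alpha$ below, for all disjoint, possibly empty sets.*

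| $\alpha$ | Rule | Premises | Conclusion |
|---|---|---|---|
| $d$ | Crossing | $AB\perp CD,\ \ AC\perp BD$ | $A\perp BCD$ |
| $t$ | Mixing | $A\perp B,\ \ AB\perp C$ | $A\perp BC$ |
| $*$ | Triangle | $A\perp B,\ \ A\perp C,\ \ B\perp C$ | $A\perp BC$ |
| $e$ | Composition | $A\perp B,\ \ A\perp C$ | $A\perp BC$ |

By symmetry and decomposition, each rule implies those above it. The axioms for $t$-patterns are those of [Geiger, Paz, & Pearl, 1991] for marginal independence.

To prove the two middle rules we compare the envelope of $XY$ with those of $X$ and $Y$. Fix $\alpha\in\{t,*\}$ and write $E=E_\alpha$. Say that $X$ and $Y$ are *apart* if:

- $E(X)$ and $E(Y)$ are disjoint and no arc joins them;
- $X$ contains no parent of $E(Y)$, and $Y$ contains no parent of $E(X)$.

**Lemma 2** *For $\alpha\in\{t,*\}$, we have $X\perp_\alpha Y$ if and only if $X,Y$ are apart and $E(XY)=E(X)\cup E(Y)$. For $\alpha=*$, the first condition implies the second.*

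*Proof:* If $\alpha=*$ and $X,Y$ are apart, the C-components of $E(X)\cup E(Y)$ are those of the two sets. The union is then closed, and equals $E(XY)$ by Lemma 1.

Suppose $X\perp_\alpha Y$. By Lemma 1, Theorem 1 and (C), each C-component of $E(XY)$ meets exactly one of $X,Y$ and has no parent in the other. Each C-component of $E(X)$ meets $X$, so it lies in a C-component of $E(XY)$ that meets $X$. The same holds for $Y$, so $X,Y$ are apart. For $\alpha=t$, each C-component of $E(XY)$ is rooted in $X$ or in $Y$, which gives the equality.

Conversely, the two conditions put each C-component $D$ of $E(XY)$ inside $E(X)$ or $E(Y)$. Then $D\cup Pa(D)$ misses $Y$ or $X$, and (C) applies. □

**Theorem 2 (soundness)** *In every diagram, $\perp_\alpha$ is an $\alpha$-pattern.*

*Proof:* Symmetry and decomposition follow from Theorem 1 and monotonicity of envelopes. The three statements in Crossing have the same envelope. A collider path there from $A$ to $BCD$ ends in $CD$ or in $B$, contradicting a premise. Composition holds because $X\perp_eY$ says that no edge joins $X$ to $Y$.

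Under the premises of Mixing or of Triangle, $A,B,C$ are pairwise separable. By Lemma 2, $E(BC)=E(B)\cup E(C)$, and $A$ is apart from both $B$ and $C$. So $A$ is apart from $BC$, which proves Triangle for $*$. The premises of Mixing for $t$ also give
$$E(ABC)=E(AB)\cup E(C)=E(A)\cup E(BC),$$
and Lemma 2 applies again. □

The diagrams of Fig. 1 show, in order, that $\perp_d$, $\perp_t$ and $\perp_*$ need not satisfy the next rule in the table.

Triangle says that a family of pairwise separable sets remains so when two of its members are merged. This has a useful consequence.

**Corollary 1** *If $X_1,\dots,X_k$ are pairwise d\*-separable, then one identifiable intervention and one conditioning set make them mutually independent.*

*Proof:* Let $U$ be their union. Repeated merging gives $X_i\perp_*U\setminus X_i$ for each $i$. The witness in Theorem 1 depends only on $U$. □

For completeness we describe patterns by partitions. The idea of describing independence through connected sets is due to Matúš [1994].

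**Lemma 3** *In a $d$-pattern, each $U\subseteq O$ has a partition into blocks such that, for $X\subseteq U$, we have $X\perp U\setminus X$ exactly when $X$ is a union of blocks. If $K\subseteq U$, each block of $K$ lies in a block of $U$. Call a set connected if it has exactly one block. Then:*

1. *in a $t$-pattern, every block is connected;*
2. *in a $*$-pattern, every connected set with at least two elements is a disjoint union of two connected sets.*

*Proof:* The sets $X\subseteq U$ with $X\perp U\setminus X$ are closed under complement by symmetry, and under intersection by Crossing. The blocks are the atoms of this Boolean algebra. For a block $B$ of $U$, decomposition gives $B\cap K\perp K\setminus B$, so $B\cap K$ is a union of blocks of $K$.

If a block $A_1A_2$ of $U$ has $A_1\perp A_2$, Mixing gives $A_1\perp U\setminus A_1$. So $A_1$ or $A_2$ is empty, proving 1.

For 2, partition the connected set $K$ into $r\ge2$ connected sets with $r$ minimal. This is possible because singletons are connected. If $r\ge3$, no union of two parts is connected, so those two parts are its blocks. The parts are therefore pairwise separable. Merging them until two remain separates $K$, a contradiction. □

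**Theorem 3 (completeness)** *Let $I_d,I_t,I_*,I_e$ be relations between disjoint subsets of a finite set $O$. There is a diagram whose nodes include $O$, and in which each $\perp_\alpha$ restricts to $I_\alpha$, if and only if each $I_\alpha$ is an $\alpha$-pattern and $I_d\subseteq I_t\subseteq I_*\subseteq I_e$.*

*Proof outline:* We join nodes of $O$ by bidirected paths whose inner nodes are ancestors of the members of a set $K$. Such a path can lie in an envelope of $U$ only if $K\subseteq U$. The placement of the arrows controls which envelopes it enters. Lemma 3 supplies the paths needed to connect each block. □

Thus any Boolean combination of separability statements that holds in all diagrams follows from the axioms and the three inclusions. Moreover, every d\*-pattern occurs with all its separations both dormant and testable.

**Corollary 2** *For every $*$-pattern $I$ on $O$, there is a diagram in which $\perp_*$ and $\perp_t$ both restrict to $I$, and no two nonempty subsets of $O$ are d-separable.*

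*Proof:* Take $I_t=I_*=I$. Let $I_d$ hold only when a side is empty, and let $I_e$ always hold. □

## Inference Without the Graph

Let $\Sigma$ be a list of $m\ge1$ separability statements $(A,B)$ about a set $O$ of $n$ variables. A pair $(X,Y)$ is an *$\alpha$-consequence* of $\Sigma$ if $X\perp_\alpha Y$ holds in every diagram where all the listed pairs satisfy $\perp_\alpha$. A set $K$ is *split* if, for some $(A,B)\in\Sigma$, it lies in $AB$ and meets both $A$ and $B$.

```
function Implies(Σ, X, Y)
INPUT: a list Σ, and disjoint nonempty sets X, Y.
OUTPUT: whether (X, Y) is a *-consequence of Σ.

1 Partition X ∪ Y into singleton classes.
2 While two classes have an unsplit union, merge them.
3 Return true if no class meets both X and Y, else false.
```
*Figure 2: Deriving dormant independencies from a list.*

**Theorem 4** ***Implies** is correct for any order of merges and runs in polynomial time. When it returns false, there is a counterexample diagram with $O(n^2)$ nodes.*

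*Proof outline:* The final classes are pairwise separable by decomposition, so Triangle justifies a positive answer. For a negative answer, one path for each merge gives a counterexample. □

For example, suppose we know only that $x\perp_*y$, that $x\perp_*l$, and that $x$ is not d\*-separable from $\{y,l\}$. Then $y$ and $l$ are not d\*-separable, whatever the graph.

One may also want a single diagram that displays exactly the consequences of $\Sigma$. Here the two middle notions differ sharply.

**Theorem 5** *Every list $\Sigma$ has a diagram with $O(n^4m)$ nodes whose $t$-separations on $O$ are exactly its $t$-consequences. There are lists with $m=k$ and $n=2k$ for which any diagram whose d\*-separations on $O$ are exactly the $*$-consequences has at least $2^{k-1}-1$ nodes.*

*Proof outline:* Small monotone circuits compute the blocks of the $t$-consequences, and rooted sets can simulate such circuits. The lower bound uses the fact that, by Lemma 2, a failure of d\*-separability is witnessed at a single node. □

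## Path Criteria

Much of the convenience of d-separation comes from its being a matter of tracing paths. Theorem 1 does not give this for d\*-separation, because the envelope is computed recursively for each query. Could one construct, once for each diagram, an auxiliary graph in which tracing paths answers every query?

**Definition 5 (path criterion)** *A path criterion for a pattern is a directed multigraph with a source and a target. Each edge is either always present or labelled by one condition "$v\in X$" or "$v\in Y$." Disjoint sets $X,Y$ must be inseparable exactly when the target is reachable along edges whose conditions hold. The size of the criterion is its number of nodes.*

In a diagram with $N$ nodes, $\perp_d$ has a path criterion of size $2N+2$. Give each node $c$ an entrance and an exit, and use the following edges:

- from the entrance to the exit, edges labelled "$v\in X$" and "$v\in Y$" for each descendant $v$ of $c$, including $c$;
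- from the exit of $c$ to the entrance of $c'$, an unlabelled edge whenever $c\leftrightarrow c'$;
- for each $v\in\{c\}\cup Pa(c)$, an edge labelled "$v\in X$" from the source to the entrance, and one labelled "$v\in Y$" from the exit to the target.

Correctness follows from Fact 1 and (C).

**Theorem 6** *For infinitely many $m$ there is a diagram with $m^{O(1)}$ nodes for which every path criterion for $\perp_*$ or $\perp_t$ has size $2^{\Omega(m^{1/4})}$. Moreover, deciding $\perp_*$ or $\perp_t$ is P-complete, even for two single nodes.*

*Proof outline:* The circuit simulation used for Theorem 5 makes inseparability from a fixed node compute any given monotone circuit. A small path criterion would yield an equivalent monotone circuit of small depth, contradicting [Göös & Pitassi, 2018]. □

In particular, a diagram whose ordinary d-separability reproduces the d\*-separability of these diagrams needs $2^{\Omega(m^{1/4})}$ nodes.

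## Conclusions

Beyond symmetry and decomposition, d\*-separability obeys one law: pairwise separability implies mutual separability. Conditioning, testable constraints and arbitrary experiments each replace this law by one other, and the four notions interact only through inclusion. The laws permit efficient inference without a graph, although the relations they describe have no small path criteria.

Our statements assert that a witness exists without naming it. We have not axiomatized statements that display the intervention and the conditioning set. Our diagrams also use observed nodes outside $O$, as is appropriate for inference rules. Characterizing the patterns that need no further nodes is left open.

## Appendix

### Proof of Theorem 1

Write $U=XY$. The case $d$ is Fact 1.

**Case $e$.** If $G_U$ has no collider path between $X$ and $Y$, apply Fact 1 in $G_U$, taking $W=V\setminus U$. If it has one, that path prevents d-separation in every $G_{V\setminus W}$.

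**Case $*$.** Let $S=E_*(U)$. By Lemma 1, every node of $S$ is an ancestor of $U$ in $G_S$. If $G_S$ has no collider path between $X$ and $Y$, then $S\setminus U$ d-separates them there. Since $S$ is closed, $P(S\mid do(V\setminus S))$ is identifiable, and so are its conditionals.

Conversely, let $W,Z$ witness $X\perp_*Y$. The two parts of Fact 2 give a closed set that contains $U$ and avoids $W$. Hence $S$ avoids $W$, and consists of ancestors of $U$ in $G_{V\setminus W}$. By Fact 1, $G_S$ has no collider path between $X$ and $Y$.

**Case $t$, no path.** Consider a model with $P(V)=P(U)\prod_{v\notin U}P(v)$. Fix a topological order, and let $k_v$ be the conditional distribution of $v$ given its predecessors. If $v\notin U$, then $k_v=P(v)$. If $v\in U$, then $k_v$ involves only variables in $U$.

Call $S$ *regular* if $Q[S]=\prod_{v\in S}k_v$. The set $V$ is regular. By Fact 3, two operations preserve regularity.

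1. Passing to the ancestors of $S\cap U$ in $G_S$. Each removed variable is outside $U$, so it occurs only in its own factor, which sums to one.
2. Passing to a C-component of $S$. Summing in reverse order shows that the initial segments of $S$ are regular, so the ratios in Fact 3 are the $k_v$.

Let $D$ be a C-component of $E_t(U)$ and choose $w\in D$. Starting from $V$, alternate these operations, always taking the C-component of $w$. Both keep $D$, since $D$ is rooted in $U$. The process stops at a superset of $D$ rooted in $U$, which must be $D$. So $D$ is regular, and
$$\prod_{v\in D\cap U}k_v=Q[D]\Big/\prod_{v\in D\setminus U}P(v).$$
The left side depends only on $U$ and the right side only on $D\cup Pa(D)$. Both therefore depend only on the intersection of these sets, which by (C) lies within $X$ or within $Y$. Multiplying over $D$ writes $P(U)$ as a function of $X$ times a function of $Y$.

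**Case $t$, a path.** By (C), there is a set $D$ rooted in $U$ such that $D\cup Pa(D)$ meets both $X$ and $Y$. Put $K=D\cap U$. If $K$ meets both, let $K'=K$ and choose any $c\in D$. Otherwise, say $K\subseteq Y$, choose $x\in X$ with a child $c\in D$, and let $K'=K\cup\{x\}$.

All variables will be bits, added modulo 2. Nodes outside $D$ are independent fair bits. Put independent fair bits on the arcs of a spanning tree of $D$, and let $N_v$ be the sum of the bits on the tree arcs at $v$. The vector $(N_v)_{v\in D}$ is uniform among vectors with sum zero. Now add to $N_c$ an independent bit $\epsilon$ with $\Pr(\epsilon=1)=1/4$, and also add $x$ if it was chosen.

For each node of $D\setminus K$, select the first edge of a shortest directed path to $K$ in $G_D$. Let each $v\in D$ equal $N_v$ plus the sum of the nodes whose selected edge enters $v$. This triangular map from $N$ to the values of $D$ is a bijection, and $\sum_{v\in K}v=\sum_{v\in D}N_v$. Given $\epsilon$, the observed variables are therefore uniform subject to $\sum_{v\in K'}v=\epsilon$. Hence
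$$P(V)=2^{-|V|}\Big(1+\tfrac12(-1)^{\sum_{v\in K'}v}\Big).$$
This distribution is positive and has the required product form. Since $K'$ meets both $X$ and $Y$, they are dependent.

**Running time.** Started with any node $w$, the alternating process above either discards $w$ or finds the largest set rooted in $U$ that contains $w$. It takes at most $|V|$ rounds. This computes $E_t(U)$ and each $T_D$, and hence $E_*(U)$. □

### Proof of Theorem 3

Necessity follows from Theorems 1 and 2. For sufficiency, let $v_1,\dots,v_r$ list a set $K\subseteq O$, with $r\ge2$. A *chain on $K$* has ends $v_1,v_r$ and one of four types. An $e$-chain has $r=2$ and is the arc $v_1\leftrightarrow v_2$. The other types have a path
$$v_1\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_r\leftrightarrow v_r$$
through new nodes, with these directed edges:

- a $*$-chain has $c_k\to v_k$ for every $k$;
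- a $t$-chain has $c_1\to v_r$, $c_r\to v_1$, and $c_k\to v_k$ for $1<k<r$;
- a $d$-chain has $c_k\to c_k'\to v_k$ for every $k$, where $c_k'$ is also new.

Let $G$ consist of $O$ and the following chains, with disjoint sets of new nodes:

- for each $K$ and distinct $i,j$ in one $I_d$-block of $K$, a $d$-chain on $K$ with ends $i,j$;
- for each $I_t$-connected $K$ and distinct $i,j\in K$, a $t$-chain on $K$ with ends $i,j$;
- for each $I_*$-connected $K$ with $|K|\ge2$, a $*$-chain listing first $K_1$ and then $K_2$, where $K=K_1K_2$ is given by Lemma 3;
- an $e$-chain on each $I_e$-connected pair.

Fix $U\subseteq O$. Nodes of $O$ have no children. So $E_\alpha(U)\cap O=U$, and a collider path between nodes of $O$ is a concatenation of the bidirected paths of whole chains. Call a chain *$\alpha$-open* if its bidirected path lies in $E_\alpha(U)$. By Theorem 1 and Lemma 3, it suffices to prove two claims.

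**Claim 1. The ends of an $\alpha$-open chain lie in one $I_\alpha$-block of $U$.**

Consider an $\alpha$-open $\beta$-chain on $K$. All nodes on its path are ancestors of $U$, which forces $K\subseteq U$. By construction and Lemma 3, its ends lie in one $I_\beta$-block of $U$. If $\alpha\le\beta$, that block lies in an $I_\alpha$-block, because $I_\alpha\subseteq I_\beta$.

Suppose $\alpha>\beta$. Only $e$-chains can be $e$-open. In a $d$-chain, $c_k'$ has no arc and is outside $U$, so it belongs to no set rooted in $U$. Neither does $c_k$, whose only child is $c_k'$. Thus a $d$-chain can only be $d$-open. The remaining case is $\alpha=*$ and $\beta=t$.

We show by induction on $k$ that the ends of every chain whose path lies in the set $S_k$ of Definition 3 share an $I_*$-block. Only $t$-chains need attention, and none lies in $S_0$. Suppose one lies in $S_{k+1}$. Then $c_1\in T_D$ for a C-component $D$ of $S_k$. Since $T_D$ is rooted in $U$, it contains $v_r$, the only child of $c_1$. It also contains a bidirected path from $c_1$ to $v_r$. That path passes through $v_1$, or through $c_r$, whose only child is $v_1$. Either way $v_1\in T_D$.

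A childless node of $T_D$ belongs to $D$, so $v_1,v_r\in D$. They are therefore joined by chains lying in $S_k$, and share a block by induction.

**Claim 2. Each $I_\alpha$-block of $U$ lies in one C-component of $E_\alpha(U)$.**

For $d$, any two nodes of a block are the ends of a $d$-chain on $U$, which is $d$-open.

For $t$, a block $K$ is connected by Lemma 3. Together with all $t$-chains on $K$, it forms a set rooted in $U$.

For $*$, we prove by induction on $|K|$ that every $I_*$-connected $K\subseteq U$ lies in one C-component of $E_*(U)$. This covers all blocks, by Lemma 3. Singletons are immediate. Otherwise, consider the $*$-chain on $K=K_1K_2$, and let $D_1,D_2$ be the C-components containing $K_1,K_2$. The nodes $c_k$ with $v_k\in K_1$ form an initial segment attached to $v_1\in D_1$, and each has a child in $D_1$. Adding them to $D_1$ gives a set rooted in $D_1$. Since $E_*(U)$ is closed, they already belong to $D_1$. Likewise the remaining $c_k$ belong to $D_2$. The arc between the two segments forces $D_1=D_2$.

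For $e$, let $X$ be a C-component of $U$. Every $x\in X$ is $I_e$-separable from every $y\in U\setminus X$. Composition and symmetry give $(X,U\setminus X)\in I_e$, so $X$ is a union of blocks. □

### Proof of Theorem 4

There are fewer than $n$ merges, each found in polynomial time. Every class is unsplit throughout. If $C,C'$ are distinct final classes, some $(A,B)\in\Sigma$ splits $CC'$. Neither class is split, so one lies in $A$ and the other in $B$. By decomposition, $C\perp_*C'$ in every diagram satisfying $\Sigma$. If the answer is true, merging the classes within $X$ and those within $Y$ gives $X\perp_*Y$ by Triangle.

If the answer is false, start with $O$ and, for each merge of classes $K_1,K_2$, add a $*$-chain listing $K_1$ and then $K_2$. This diagram has $O(n^2)$ nodes. The induction in Claim 2 puts each class in one C-component of $E_*(XY)$, so $X\perp_*Y$ fails. If a statement $(A,B)\in\Sigma$ failed, there would be a chain on some $K\subseteq AB$ with ends in $A$ and $B$. But every chain was built on an unsplit set. □

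### Simulating circuits

Let $C$ be a circuit of two-input AND and OR gates whose output gate feeds no other gate. Its inputs are indexed by $O$, and $C(U)$ is its value when exactly the inputs in $U$ are true. The *gadget for $C$ from $i$ to $j$*, for distinct $i,j\in O$, is built as follows.

- For each gate $g$, add a node $a_g$ and the edge $a_g\to i$.
- For each wire $w$ entering a gate, add a node $b_w$ with one child. The child is $v\in O$ if $w$ reads input $v$, and $a_h$ if $w$ reads gate $h$.
- For an AND gate $g$ with entering wires $w,w'$, add $i\leftrightarrow b_w\leftrightarrow b_{w'}\leftrightarrow a_g$.
- For an OR gate, add $i\leftrightarrow b_w\leftrightarrow a_g$ and $i\leftrightarrow b_{w'}\leftrightarrow a_g$.
- For the output gate $g$, add $a_g\leftrightarrow j$.

Consider a diagram consisting of $O$, some arcs within $O$, and gadgets with disjoint new nodes. Again the nodes of $O$ are childless, so collider paths between them are bidirected.

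**Lemma 4** *Fix a gadget for $C$ from $i$ to $j$ in such a diagram.*

1. *If a set $D$ rooted in $U\subseteq O$ contains a bidirected path from $i$ to $j$ through this gadget, then $C(U)=1$.*
2. *If $i\in K\subseteq O$ and $C(K)=1$, there is a set $N$ of new nodes of the gadget such that $N\cup\{i\}$ has one C-component, each node of $N$ is an ancestor of $K$ in $G_{K\cup N}$, and an arc joins $N$ to $j$.*

*Proof:* For 1, we show by induction along the circuit that $b_w\in D$ implies that $w$ is true at $U$. The only child of $b_w$ is in $D$. If this child is in $O$, it is childless and hence in $U$. Otherwise it is $a_h$ for a gate $h$ other than the output, and $D$ contains a bidirected path from $a_h$ to $O$. This path uses the nodes of both wires entering $h$ if $h$ is an AND gate, and of at least one if it is an OR gate. So $h$ is true by induction. The path from $i$ to $j$ uses the wires of the output gate in the same way.

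For 2, let $N$ consist of the nodes of the gates true at $K$ and of the true wires entering those gates. □

### Proof of Theorem 5

**Upper bound.** The union of two intersecting unsplit sets is unsplit: if it lies in $AB$, each set lies on one side, and the sides agree. So the maximal unsplit subsets of any $U$ partition it.

Let $I$ consist of the pairs $(X,Y)$ such that no unsplit subset of $XY$ meets both. This is a pattern containing $\Sigma$. It satisfies Mixing, since an unsplit subset of $ABC$ meeting $A$ and $BC$ contradicts one premise if it meets $C$, and the other if it does not. Its blocks are the maximal unsplit subsets.

In any $t$-pattern containing $\Sigma$, blocks are connected and hence unsplit, so that pattern contains $I$. By Theorem 2, every pair in $I$ is a $t$-consequence. It remains to construct a small diagram in which $\perp_t$ restricts to $I$, which also shows that there are no other consequences.

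Let $f_{ij}(U)=1$ when $i,j$ lie in one block of $U$. For $i\in U$, the block of $i$ is found as follows. Start with $S=U$ and make $n$ passes through $\Sigma$. For each statement containing $i$, written as $(A,B)$ with $i\in A$, delete $B$ from $S$ if $S\subseteq AB$. No element of the block of $i$ is ever deleted. Some pass changes nothing, and then $S$ is unsplit, so it is the block.

On the indicator bits of $S$, each update is monotone:
$$s_v\leftarrow s_v\wedge\bigvee_{w\notin AB}s_w\qquad(v\in B).$$
Thus each $f_{ij}$ that is not identically zero has, after eliminating constants, a monotone circuit with $O(n^2m)$ gates. Add its gadget from $i$ to $j$. The diagram has $O(n^4m)$ nodes.

By Lemma 4(1), nodes of $U$ in one C-component of $E_t(U)$ share a block. Conversely, a block $K$ has $f_{ij}(K)=1$ for all distinct $i,j\in K$. Adding the sets $N$ from Lemma 4(2) to $K$ gives a set rooted in $U$. By Theorem 1, $\perp_t$ restricts to $I$.

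**Lower bound.** We use a standard fooling set argument. Let $A=\{x_1,\dots,x_k\}$ and $B=\{y_1,\dots,y_k\}$, and let $\Sigma$ list the $k$ pairs $(A\setminus\{x_l\},B\setminus\{y_l\})$. For each nonempty proper $S\subset\{1,\dots,k\}$, put
$$X_S=\{x_l:l\in S\},\qquad Y_S=\{y_l:l\notin S\}.$$
The pair $(X_S,Y_S)$ is not a $*$-consequence, because **Implies** can merge all of $X_S$, then all of $Y_S$, and then the two. If $S'\not\subseteq S$, the pair $(X_S,Y_{S'})$ is a consequence by decomposition.

In a diagram with $M$ nodes, Lemma 2 shows that $X\perp_*Y$ fails exactly when some node $c$ satisfies one of two conditions:

- $c\in E_*(Y)$, and $c$ is in $E_*(X)$, or has an arc to $E_*(X)$, or is a child of $X$;
- $c\in E_*(X)$, and $c$ is a child of $Y$.

Each of these $2M$ conditions is the conjunction of a condition on $X$ and a condition on $Y$. If $(X_S,Y_S)$ and $(X_{S'},Y_{S'})$ satisfy the same one, then so do $(X_S,Y_{S'})$ and $(X_{S'},Y_S)$. In a diagram displaying exactly the consequences, this forces $S=S'$. Hence $2M\ge2^k-2$. □

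### Proof of Theorem 6

We use Corollary 6 of [Göös & Pitassi, 2018] (arXiv numbering), which strengthens [Raz & McKenzie, 1999]. It gives a family of monotone functions $f$ of $m$ bits that have monotone circuits of size $m^{O(1)}$, but whose monotone circuits with two-input gates all have depth $\Omega(\sqrt m)$.

Let $O=\{x,y_0,y_1,\dots,y_m\}$. Add the arcs $y_0\leftrightarrow y_l$ for $l\ge1$, and the gadget from $y_0$ to $x$ for a polynomial size circuit computing $f$ on inputs $y_1,\dots,y_m$. For $S\subseteq\{1,\dots,m\}$, put $Y=\{y_0\}\cup\{y_l:l\in S\}$ and $U=Y\cup\{x\}$.

If $f(S)=0$, Lemma 4(1) shows that $E_t(U)$ contains no collider path between $x$ and $Y$. So $x\perp_tY$, and hence $x\perp_*Y$. If $f(S)=1$, apply Lemma 4(2) with $K=Y$. Since $Y$ is a C-component of $U$, we get $Y\cup N\subseteq T_Y\subseteq E_*(U)$. The arc from $N$ to $x$ then makes both separations fail.

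A path criterion of size $s$ for either relation therefore computes $f$. Each entry of its adjacency matrix is a constant or an OR of input bits. Reachability is computed by adding loops and squaring this Boolean matrix $\lceil\log_2s\rceil$ times, each squaring taking monotone depth $O(\log s)$. So $f$ has monotone depth $O(\log^2s+\log m)$, which gives $s=2^{\Omega(m^{1/4})}$.

Both decision problems are in P by Theorem 1. Evaluating a monotone circuit on a given input is P-complete under logarithmic space reductions [Goldschlager, 1977]. Given an instance, take $O=\{x,y,z\}$, rename the true inputs $y$ and the false inputs $z$, and build the gadget from $y$ to $x$. This takes logarithmic space. The preceding argument, with $Y=\{y\}$, shows that each of $x\perp_*y$ and $x\perp_ty$ holds exactly when the circuit evaluates to false. □
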